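# NESTED APPROXIMATE ELIMINATION FOR NONCONVEX AND NONMONOTONE GRID PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that recursive nonlinear elimination, carried out approximately, is a global method of nearly linear cost on a uniform grid of $n$ nodes in a cube of fixed dimension. Consider a sum of local energies, convex or not, satisfying a Lipschitz condition with quadratic growth. If $R$ bounds the data and the discrete $H^1$ norm of a global minimizer, the minimum can be attained to within $\varepsilon R^2$ in $O(n\log n)$ operations for fixed $\varepsilon$. This order is optimal for deterministic algorithms. As a consequence, Dirichlet problems for systems in divergence form with Lipschitz coefficients can be solved with $O(n\log n)$ operations per halving of the residual. The only further hypothesis is that, on the initial level set, the distance to a root is at most a mesh-independent multiple of the residual. Monotonicity, symmetry, and differentiability are not needed. The constants are exponential in a power of $1/\varepsilon$ or of the condition number.

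**Key words.** nonlinear elimination, global methods, nested dissection, nonconvex variational problems, complexity

**AMS subject classifications.** 65H10, 65H20, 65N22, 90C26

## 1. Introduction.

Our subject is the system of nonlinear equations

$$g(u)=0 \tag{1.1}$$

obtained by discretizing $-\nabla\cdot A(x,u,\nabla u)+B(x,u,\nabla u)=0$ on a uniform grid of $n$ nodes in $[0,1]^d$. The unknown may have several components. Alongside (1.1) we study the problem

$$\min_w E(w),\qquad E(w)=\sum_x E_x(w[x]), \tag{1.2}$$

where $w[x]$ lists the values and difference quotients of $w$ near the node $x$.

The global Newton theory of Bank and Rose [3] requires $g'$ to be uniformly invertible on a level set of $\|g\|$. Its bound on the number of damped steps grows with the Lipschitz constant of $g'$. For quasilinear problems that constant, measured in energy norms, generally grows under mesh refinement. For nonsmooth coefficients it is infinite.

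Lanzkron, Rose, and Wilkes [16] attribute slow convergence on well-conditioned problems to a subset of the equations, which they remove by an inner solve. They prove convergence of this nonlinear elimination, relate it to circuit macromodeling, and propose a recursive version. They leave the choice of the subset to the user and do not bound the cost of the recursion. The question behind their work is whether elimination can make the cost of a well-conditioned problem independent of the form of its nonlinearity.

The obstacle is the size of the reduced problems. In linear nested dissection [15], eliminating the interior of a subdomain produces a matrix. In the nonlinear case it produces a function, or *macromodel*, of up to order $n^{1-1/d}$ variables. If macromodels are evaluated on demand, the iteration counts at the different levels multiply. If they are tabulated, the tables are exponentially large.

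We show that this obstacle disappears once a fixed relative error is allowed. There is a short list of subspaces, independent of the problem, such that every grid function is close to one of them in the $H^1$ norm. On each of these subspaces every macromodel has a number of variables that is *independent of the mesh* (Theorem 4.2). Tabulation then gives the following results, with operations counted in exact real arithmetic.

1. Suppose the $E_x$ satisfy a Lipschitz condition with quadratic growth and data of size $R$ (Assumption H1). For fixed $\varepsilon$, we find in $O(n\log n)$ operations a $w$ with $E(w)\le\min_{\|v\|\le R}E(v)+\varepsilon R^2$ (Theorem 5.3). The $E_x$ may be nonconvex and may vary arbitrarily from node to node. For small $\varepsilon$, no deterministic algorithm has a lower order in $n$ (Proposition 5.6).
2. For Dirichlet problems (1.1) with Lipschitz coefficients, the residual can be minimized globally in the same sense (Theorem 5.4). If the residual bounds the distance to a root on the initial level set, with a mesh-independent constant, then $O(n\log n\log(1/\delta))$ operations reduce it by a factor $\delta$ (Corollary 5.5). There may be several roots, singular Jacobians, and spurious local minima of $\|g\|$.

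These are complexity results. The constants are exponential in a power of $1/\varepsilon$ or of the condition number, so the algorithm is not practical as it stands. For (1.2), polynomial dependence on $1/\varepsilon$ is impossible unless P = NP (§7.3).

Two lines of earlier work are relevant. The first concerns fast nonlinear solvers. The idea of [16] has grown into nonlinear preconditioning [9], and exact macromodels of nonlinear networks are studied in [22]. Global convergence at a mesh-independent rate is known for strongly convex and strongly monotone problems [14, 21]. Sums of convex local terms can be minimized with nearly linearly many evaluations [12]. Su, Zhang, and Zhao [20] recently obtained a dimension-independent rate for gradient systems whose Hessian is bounded and uniformly nonsingular on the whole space. For general systems, the optimal complexity results known to us start near a nonsingular root; see [11]. The low-rank compression of linear elliptic inverses [5] is a linear relative of Theorem 4.2.

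The second line is global optimization. Elimination by tabulation is nonserial dynamic programming [6], whose cost is exponential in the separator size; see also [7]. Semidefinite relaxations converge for polynomial integrands under suitable hypotheses [13], but we know of no polynomial bound on their cost. The shifting technique of Baker [2] discards a small fraction of the interactions, which fails for gradient energies because the pieces no longer fit together. To our knowledge, no polynomial-time approximation scheme for (1.2) was known for $d\ge2$.

Several of our tools are borrowed. Dynamic programming on a shifted quadtree is due to Arora [1], and our deterministic shifts are of the kind used by Chan [10]. Discarding basis functions that lie near the walls of much larger cubes is the good/bad decomposition of Nazarov, Treil, and Volberg [17]. We apply it to the multilevel splitting of [8, 18]. The residual is localized with equilibrated fluxes, as in [19].

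Section 2 describes the method and illustrates it. Section 3 collects the assumptions and some auxiliary results. Elimination is analyzed with exact macromodels in §4 and with tabulated ones in §5. The recursion and its operation count are given in §6, and examples in §7.

## 2. Implementation overview.

### 2.1. The algorithm.

Fix integers $d,q,\rho\ge1$. The letters $C,C_0,C_1,\dots$ denote constants depending only on these three numbers. Let $h=2^{-J}$ with $J\ge1$, let $G=h\mathbb Z^d\cap[0,1]^d$, and let $n$ be the number of nodes in $G$.

For $w:G\to\mathbb R^q$, the function $Dw$ takes the value $(w(x+he_i)-w(x))/h$ on the edge from $x$ to $x+he_i$. The product $\langle\cdot,\cdot\rangle$ is $h^d$ times the sum over nodes or over edges, and

$$\|w\|^2=\langle w,w\rangle+\langle Dw,Dw\rangle .$$

Let $V$ be the space of grid functions in which a prescribed subset of the components, possibly empty, vanishes on the boundary of the cube.

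The *stencil* of $x$ consists of the nodes within $\rho h$ of $x$ in the maximum norm. The vector $w[x]$ lists $h^{d/2}w$ at these nodes and $h^{d/2}Dw$ on the edges joining them. For $Q\subset G$ put $[w]_Q=(w[x])_{x\in Q}$, and put $[w]=[w]_G$. With $|\cdot|$ the Euclidean norm,

$$\|w\|\le|[w]|\le C\|w\|. \tag{2.1}$$

For $0\le j\le J$, let $V_j\subset V$ consist of the functions that are multilinear on each cube of the grid with spacing $2^{-j}$. Its nodal basis functions, multiplied by $2^{j(d-2)/2}$, are the *hats of level* $j$. The *footprint* of a hat $\phi$ is the set $\{x:\phi[x]\ne0\}$. It lies in a closed cube of side $(2\rho+2)2^{-j}$.

Let $m=2^\mu\ge4$ and $j_0=\min(\mu,J)$. A *shift* is one of the numbers $\alpha=r/(m+1)$, $r=0,\dots,m$. Given a shift, the *cells of level* $j$, for $j_0<j\le J$, are the nonempty sets

$$G\cap\Big(\alpha(1,\dots,1)+m2^{-j}\big(z+[0,1)^d\big)\Big),\qquad z\in\mathbb Z^d. \tag{2.2}$$

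The only cell of level $j_0$ is $G$. The cells form a tree with root $G$, whose leaves are the cells of level $J$. Each cell has at most $3^d$ children, and there are at most $2^{dj}$ cells of level $j$.

A hat of level $j$ is *kept* if $j\le j_0$ or if its footprint lies in a single cell of level $j$. Otherwise it is *discarded*. Let $U_\alpha$ be the span of the kept hats. Figure 1 outlines the method.

> Input: the functions $E_x$, a radius $R$, and a tolerance $\varepsilon$.
>
> 1. Choose $m$ of order $\varepsilon^{-2}$.
> 2. For each of the $m+1$ shifts, do steps 3 and 4.
> 3. Form the cells and determine the kept hats.
> 4. From the leaves to the root, tabulate the least energy in each cell that the finer kept hats can achieve, as a function of the coarser part of $w$.
> 5. Select the shift and the root entry with the least value.
> 6. Recover $w$ by back substitution.

FIG. 1. *Outline of nested approximate elimination.*

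### 2.2. A simple illustrative example.

The obvious way to decouple (1.2) is to set $w=0$ on walls a distance $mh$ apart. This affects only a fraction $O(1/m)$ of the nodes. For $v(x)=x_1$, however, it creates difference quotients of order $1/h$. Under our rule this $v$ belongs to $V_0$ and is untouched, because coarse hats may cross the walls of fine cells.

Now take $v=\sum_{j=1}^Jv_j$, where $v_j$ is a sawtooth in $x_1$ with period $2^{1-j}$ and slopes $\pm J^{-1/2}$. Each level carries energy $1/J$. Losing a fraction $1/m$ of the total energy at every level would force $m$ to grow like $J$. Under our rule each level loses a fraction $O(1/m)$ of *its own* energy. The total loss is $O(1/m)$ for every $J$.

## 3. Preliminaries.

### 3.1. Assumptions.

For (1.2) we need one assumption.

*Assumption* H1. There are numbers $\beta_x\ge0$ with $\sum_x\beta_x^2\le R^2$ such that

$$|E_x(s)-E_x(s')|\le(\beta_x+|s|+|s'|)\,|s-s'|\quad\text{for all }s,s'. \tag{3.1}$$

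A constant factor on the right can be removed by scaling $E$. For a family $s=(s_x)_{x\in G}$, not necessarily of the form $[w]$, put $\mathcal E(s)=\sum_xE_x(s_x)$. The Cauchy–Schwarz inequality gives

$$|\mathcal E(s)-\mathcal E(s')|\le(R+|s|+|s'|)\,|s-s'|. \tag{3.2}$$

For (1.1), let $X$ be the space of grid functions that vanish on the boundary. A *pair* $(\sigma,b)$ consists of an edge function and a node function, both vanishing on the edges and nodes contained in the boundary. Its squared norm is $\langle\sigma,\sigma\rangle+\langle b,b\rangle$. It *represents* the functional $v\mapsto\langle\sigma,Dv\rangle+\langle b,v\rangle$ on $X$. The norm dual to $\|\cdot\|$ is written $\|\cdot\|_*$.

*Assumption* H2. The residual $g(u)$ is represented by a pair $a(u)=(\sigma(u),b(u))$. For each $x$, the vector $a_x$ listing $h^{d/2}b(u)$ at $x$ and $h^{d/2}\sigma(u)$ on the edges from $x$ to $x+he_i$ is a function of $u[x]$, with Lipschitz constant $L>0$.

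Multilinear finite elements satisfy H2 with $\rho=1$ and mesh-independent $L$ whenever $A$ and $B$ are uniformly Lipschitz in $(u,\nabla u)$. In that case $\sigma$ and $b$ are weighted averages of $A$ and $B$ over adjacent elements.

*Assumption* H3. For every $u$ in $S_0=\{u\in X:\|g(u)\|_*\le\|g(u_0)\|_*\}$ there is a root $u^*$ with $\|u-u^*\|\le K\|g(u)\|_*$.

We call $\kappa=1+KL$ the condition number. An *operation* is an arithmetic operation, square root, or comparison of real numbers, or one evaluation of one $E_x$ or $a_x$.

### 3.2. Additional results.

Uniform invertibility of $g'$ on $S_0$, as assumed in [16], implies H3. In fact it is needed only where the residual is small.

**PROPOSITION 3.1.** *Let $g$ be $C^1$, let $\delta>0$, and suppose that $\|g'(u)^{-1}\|\le K_0$ whenever $\|g(u)\|_*\le\delta$. If $\delta\ge\|g(u_0)\|_*$, then* H3 *holds with $K=K_0$. If instead $S_0$ contains a root and has diameter at most $D_0$, then* H3 *holds with $K=\max(K_0,D_0/\delta)$.*

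*Proof.* Let $\|g(u)\|_*\le\delta$. The inverse function theorem gives a curve starting at $u$ with $g(u(t))=(1-t)g(u)$ for small $t\ge0$. Its speed is at most $K_0\|g(u)\|_*$. It therefore has a limit at the end of any interval of existence in $[0,1]$, where the theorem applies again. So it reaches a root at $t=1$. If $u\in S_0$ and $\|g(u)\|_*>\delta$, then a root lies within $D_0\le(D_0/\delta)\|g(u)\|_*$. □

The next lemma is the stability of the multilevel splitting [8, 18]. We recall the short proof for the cube.

**LEMMA 3.2.** *With sums taken over the hats of all levels,*

(a) $\|\sum c_\phi\phi\|^2\le C\sum c_\phi^2$ *for all coefficients $c_\phi$;*

(b) *every $v\in V$ can be written as $\sum c_\phi\phi$ with $\sum c_\phi^2\le C\|v\|^2$.*

*Proof.* Treat each component separately and identify grid functions with their multilinear interpolants. Then $\|\cdot\|$ is equivalent to the $H^1$ norm. For $v_j\in V_j$, the Euclidean norm of the level-$j$ coefficients is equivalent to $N_j=2^j\|v_j\|_{L^2}$.

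For (a), let $i\le j$ and integrate by parts on each cube of side $2^{-i}$, where $v_i$ is harmonic. Trace and inverse inequalities give

$$\Big|\int\nabla v_i\cdot\nabla v_j\Big|\le C\,2^{3i/2}2^{j/2}\|v_i\|_{L^2}\|v_j\|_{L^2}=C\,2^{-(j-i)/2}N_iN_j.$$

The same bound holds for $\int v_iv_j$. Summing over $i$ and $j$ proves (a).

For (b), expand $v$ in a sine series if the component vanishes on the boundary, and in a cosine series otherwise. Let $f_l$ collect the terms whose Laplace eigenvalue $\nu$ satisfies $4^l\le1+\nu<4^{l+1}$. Then $\sum_l4^l\|f_l\|_{L^2}^2\le C\|v\|^2$. Let $P_j$ be the $L^2$ projection onto $V_j$, with $P_{-1}=0$. Second-order approximation gives

$$\|(P_j-P_{j-1})f_l\|_{L^2}\le C\min(1,4^{l-j})\|f_l\|_{L^2}.$$

For $v_j=(P_j-P_{j-1})v$ this yields $N_j\le C\sum_l2^{-|j-l|}2^l\|f_l\|_{L^2}$. Young's convolution inequality proves (b). □

A pair is *null* if it represents the zero functional. The null pairs form the orthogonal complement of $\{(Dv,v):v\in X\}$. Hence the dual norm of a functional equals the distance from any representing pair to the null pairs. We next parametrize the null pairs locally.

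**LEMMA 3.3.** *There is a linear map $y\mapsto N(y)$, from grid functions with $q(d+d^2)$ components and no boundary condition to null pairs, with the following properties. The values of $N(y)$ at $x$ and on the edges from $x$ to $x+he_i$, multiplied by $h^{d/2}$, are $C$-Lipschitz functions of $y[x]$. Every null pair of norm $r$ equals $N(y)$ for some $y$ with $\|y\|\le Cr$.*

*Proof.* We may take $q=1$. Write $\tau_i(x)$ for the value of $\tau$ on the edge from $x$ to $x+he_i$. Let $D_i$ and $\bar D_i$ be the forward and backward difference quotients. A pair $(\tau,\chi)$ is null exactly when $\sum_i\bar D_i\tau_i=\chi$ at the interior nodes.

For $y=(z_i,\psi_{ij})$, define $N(y)=(\tau,\chi)$ off the boundary by

$$\tau_i=z_i+\sum_{j\ne i}\bar D_j(\psi_{ij}-\psi_{ji}),\qquad \chi=\sum_i\bar D_iz_i. \tag{3.3}$$

Only nodes of $G$ occur here, since an edge in direction $i$ that is not contained in the boundary has $0<x_j<1$ for $j\ne i$. The pair is null by antisymmetry, and the Lipschitz property is clear.

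Conversely, extend a null pair to the periodic grid $(h\mathbb Z/2\mathbb Z)^d$. Take $\chi$ odd in every coordinate. Take $\tau_i$, regarded as a function of the edge midpoint, even in $x_i$ and odd in the other coordinates. Then $\sum_i\bar D_i\tau_i=\chi$ everywhere. Indeed, on the planes of reflection every term vanishes, and elsewhere the identity follows by symmetry.

Let $\Delta=\sum_j\bar D_jD_j$, and put

$$f_i=(1-\Delta)^{-1}\tau_i,\qquad \psi_{ij}=D_if_j,\qquad z_i=f_i-D_i(1-\Delta)^{-1}\chi .$$

Since $\sum_j\bar D_jf_j=(1-\Delta)^{-1}\chi$, substitution verifies (3.3). The operator $(1-\Delta)^{-1}$, followed by at most two difference quotients, has a Fourier multiplier bounded by one. Restricting to $G$ gives $\|y\|\le Cr$. □

## 4. Exact nested elimination.

We first show that a given hat is rarely discarded.

**LEMMA 4.1.** *Each hat is discarded for at most $d(4\rho+5)$ of the $m+1$ shifts.*

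*Proof.* Let the hat have level $j>j_0$, and put $l=j-\mu$ and $p=m+1$. For the shift $r/p$, the walls of the level-$j$ cubes in any coordinate lie at

$$\frac rp+2^{-l}\mathbb Z=\frac{2^{-l}}p\,(2^lr+p\mathbb Z).$$

Because $p$ is odd, these sets are disjoint for $r=0,\dots,p-1$. Their union is a lattice with spacing $2^{-j}m/p\ge2^{-j-1}$. A closed interval of length $(2\rho+2)2^{-j}$ contains at most $4\rho+5$ points of this lattice. A hat can be discarded only if, in some coordinate, a wall meets the interval containing its footprint. □

For a cell $Q$ of level $j$, define its *state space*

$$S_Q=\{[w]_Q:w\in V_j\}.$$

At most $k=q(m+2\rho+3)^d$ hats of level $j$ have footprints meeting $Q$, so $\dim S_Q\le k$.

For $j>j_0$, let $W_Q$ be the span of the level-$j$ hats with footprint in $Q$. If $z\in W_Q$, then $z[x]=0$ for $x\notin Q$. A state of the parent of $Q$ restricts to a state of $Q$, and we use the same letter for the restriction. Define macromodels $F_P:S_P\to[-\infty,\infty)$ by

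$$F_P(s)=\begin{cases}\displaystyle\sum_{x\in P}E_x(s_x),&P\text{ a leaf},\\[2mm] \displaystyle\sum_{Q\text{ child of }P}\ \inf_{z\in W_Q}F_Q(s+[z]_Q),&\text{otherwise}.\end{cases} \tag{4.1}$$

**THEOREM 4.2.** (a) *For every shift, $\inf_{U_\alpha}E=\inf_{S_G}F_G$, and every macromodel in* (4.1) *has at most $k$ variables.*

(b) *For every $v\in V$ there are a shift and a combination $v'$ of kept hats such that*

$$|[v-v']|\le Cm^{-1/2}\|v\|,\qquad |[v^j]|\le C_1\|v\|\quad(j_0\le j\le J), \tag{4.2}$$

*where $v^j$ is the part of $v'$ formed by the hats of level at most $j$.*

*Proof.* The space $U_\alpha$ is the sum of $V_{j_0}$ and all the $W_Q$. The energy in a cell $P$ depends on the terms belonging to $P$ and its ancestors only through their sum restricted to $P$. This sum is a state $s\in S_P$. The only other terms that affect the energy in $P$ belong to descendants of $P$, and those under different children affect disjoint sets of nodes. By induction, $F_P(s)$ is the infimum of the energy in $P$ over these terms. This proves (a).

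For (b), take the expansion of $v$ given by Lemma 3.2(b). By Lemma 4.1,

$$\sum_\alpha\ \sum_{\phi\text{ discarded for }\alpha}c_\phi^2\le C\|v\|^2.$$

For some shift the inner sum is therefore at most $C\|v\|^2/m$. Delete the discarded terms to obtain $v'$. Both bounds follow from Lemma 3.2(a) and (2.1). □

## 5. Approximate nested elimination.

We now replace each state space by a finite table. Two points need care. The energy may be concentrated in a few cells, so the tables must cover many amplitudes. Also, a rounding error is made at every level, so the errors must be summable.

Let $0<\theta\le1/2$, and let $m$ be the least power of two with $m\ge\theta^{-2}$. A cell of level $j$ has *height* $t=J-j+1$ and tolerance $\eta_t=\theta/t^2$. Put

$$R_1=C_1R,\qquad I=\lceil dJ/2\rceil,\qquad r_i=2^{-i}R_1\quad(0\le i\le I).$$

Fix an orthonormal basis of each $S_Q$. An *entry* of the table for a cell $Q$ of height $t$ consists of a radius $r_i$ and a state $s$ with $|s|\le r_i$ whose coordinates are integer multiples of $\eta_tr_i/\sqrt k$. We usually leave the radius implicit.

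Any $s^*\in S_Q$ with $|s^*|\le R_1$ can be *rounded*. Take the smallest radius $r\ge|s^*|$ and round the coordinates toward zero. The resulting entry satisfies

$$|s|,|s^*|\le r,\qquad |s-s^*|\le\eta_tr,\qquad r^2\le4|s^*|^2+2^{-dJ}R_1^2. \tag{5.1}$$

Let $Q$ have height $t$ and parent $P$. Let $\Pi_Q$ be the orthogonal projection of $S_Q$ onto the orthogonal complement of $\{[z]_Q:z\in W_Q\}$. An entry $s$ of $P$ and an entry $s'$ of $Q$ are *near* if the ratio of their radii lies in $[\eta_t,1/\eta_t]$. Their *mismatch* is

$$M_Q(s,s')=\begin{cases}|\Pi_Q(s'-s)|^2,&\text{if they are near},\\ 2|\Pi_Qs'|^2+2|\Pi_Qs|^2,&\text{otherwise}.\end{cases} \tag{5.2}$$

The second expression is never smaller than the first. It separates $s$ from $s'$, which will save a factor $\log n$.

A *selection* chooses an entry $s_Q$ for every cell. Its leaf states together form a family $s=(s_x)_{x\in G}$. With $t(Q)$ the height and $P(Q)$ the parent of $Q$, define the cost of the selection by

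$$\Phi=\mathcal E(s)+\theta|s|^2+\frac6\theta M,\qquad M=\sum_{Q\ne G}t(Q)^2M_Q(s_{P(Q)},s_Q). \tag{5.3}$$

The algorithm minimizes $\Phi$ exactly over all shifts and selections.

### 5.1. Bounding the tabulation error.

We show first that every selection yields a grid function of nearly the same energy or less, and then that a good selection exists.

**LEMMA 5.1.** *Under* H1, *every selection determines a $w\in U_\alpha$ with $E(w)\le\Phi+\theta R^2$.*

*Proof.* Let $w_G\in V_{j_0}$ satisfy $[w_G]=s_G$. For every other cell write

$$s_Q=s_{P(Q)}+[z_Q]_Q+e_Q,\qquad z_Q\in W_Q,\quad e_Q=\Pi_Q(s_Q-s_{P(Q)}),$$

and put $w=w_G+\sum_Qz_Q$. Adding these identities along each path from the root to a leaf gives $s-[w]=\sum_Qe_Q$, with $e_Q$ extended by zero. Cells of equal height are disjoint, and $|e_Q|^2\le M_Q$. Hence $\delta=|s-[w]|$ satisfies

$$\delta^2\le\Big(\sum_t\Big(\sum_{t(Q)=t}|e_Q|^2\Big)^{1/2}\Big)^2\le M\sum_tt^{-2}\le2M.$$

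By (3.2),

$$E(w)-\mathcal E(s)\le(R+2|s|+\delta)\delta\le\theta R^2+\theta|s|^2+3\delta^2/\theta .$$

The two inequalities give the result. □

**PROPOSITION 5.2.** *Under* H1, *for every $v\in V$ with $\|v\|\le R$ there are a shift and a selection with $\Phi\le E(v)+C\theta R^2$.*

*Proof.* Take the shift and the function $v'$ from Theorem 4.2(b). For $Q$ of level $j$ put $s_Q^*=[v^j]_Q$. A kept hat of level $j>j_0$ either belongs to $W_Q$ or has its footprint outside $Q$. Thus, with $P=P(Q)$,

$$\Pi_Qs_Q^*=\Pi_Qs_P^*. \tag{5.4}$$

Round each $s_Q^*$ to an entry $s_Q$ with radius $r_Q$. The cells of one level partition $G$ and number at most $2^{dJ}$. By (4.2) and (5.1),

$$\sum_{t(Q)=t}r_Q^2\le5R_1^2\quad\text{for every }t. \tag{5.5}$$

Let $Q\ne G$ have height $t$, and put $r=\max(r_P,r_Q)$. Both rounding errors are at most $\eta_tr$. If the entries are near, (5.4) gives $M_Q\le4\eta_t^2r^2$.

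If they are not near, the common vector in (5.4) has norm at most $\min(r_P,r_Q)\le\eta_tr$. Then $|\Pi_Qs_Q|$ and $|\Pi_Qs_P|$ are both at most $2\eta_tr$. So in either case

$$M_Q\le16\eta_t^2(r_P^2+r_Q^2).$$

Each parent has at most $3^d$ children, so (5.5) gives

$$M\le CR^2\sum_tt^2\eta_t^2\le C\theta^2R^2.$$

At the leaves, (5.1) and (5.5) give $|s|\le CR$ and $|s-[v']|\le C\theta R$. Since $m^{-1/2}\le\theta$, (4.2) then gives $|s-[v]|\le C\theta R$. By (3.2), $\mathcal E(s)\le E(v)+C\theta R^2$. Substitution in (5.3) completes the proof. □

### 5.2. Convergence theorems.

The operation counts below use Proposition 6.1, which is proved independently in §6.

**THEOREM 5.3.** *Assume* H1, *and let $R>0$ and $0<\varepsilon<1$ be given. Nested approximate elimination returns a $w\in V$ with*

$$E(w)\le\min_{\|v\|\le R}E(v)+\varepsilon R^2. \tag{5.6}$$

*It is deterministic and uses at most $\exp\big(C\varepsilon^{-2d}\log(2/\varepsilon)\big)\,n\log n$ operations.*

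*Proof.* Apply Lemma 5.1 to a shift and selection minimizing $\Phi$. By Proposition 5.2, $E(w)\le E(v)+C\theta R^2$ whenever $\|v\|\le R$. Take $\theta=\varepsilon/C$ and use Proposition 6.1. □

The output need not lie in the ball. When the ball contains a global minimizer, (5.6) compares $w$ with the global minimum.

The function $\|g(u)\|_*^2$ is not a sum of local terms. Lemma 3.3 lets us express it as the minimum of such a sum over additional unknowns.

**THEOREM 5.4.** *Assume* H2. *Given $L$, $u\in X$, $R>0$, and $0<\varepsilon<1$, put $\gamma=\|g(u)\|_*$. In at most $\exp\big(C\varepsilon^{-4d}\log(2/\varepsilon)\big)\,n\log n$ operations one can compute $u^+\in X$ with*

$$\|g(u^+)\|_*^2+\tfrac12\varepsilon^2L^2\|u^+-u\|^2\le\min_{\|v-u\|\le R}\|g(v)\|_*^2+\varepsilon^2(\gamma+LR)^2. \tag{5.7}$$

*Proof.* Compute $\zeta\in X$ such that the pair $(D\zeta,\zeta)$ represents $g(u)$. This is one solve with $1-\Delta$, which takes $O(n\log n)$ operations by the fast sine transform. Note that $\|\zeta\|=\gamma$. For $e\in X$, the pair

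$$\hat a(e)=a(u+e/L)-a(u)+(D\zeta,\zeta)$$

represents $g(u+e/L)$. By H2 and (2.1), its norm is at most $\gamma+C\|e\|$. Define

$$E(e,y)=\|\hat a(e)-N(y)\|^2+\tfrac12\varepsilon^2\|e\|^2,$$

where the first norm is that of pairs. The first term is at least $\|g(u+e/L)\|_*^2$. Equality holds when $N(y)$ is the orthogonal projection of $\hat a(e)$ onto the null pairs. By Lemma 3.3, this occurs for some $y$ with $\|y\|\le C(\gamma+\|e\|)$.

Regard $(e,y)$ as a single grid function. Then $E=\sum_x|\omega_x|^2$, where $\omega_x$ is a $C_0$-Lipschitz function of $(e,y)[x]$ and $\sum_x|\omega_x(0)|^2=\gamma^2$. We may take $C_0\ge2$. Since

$$\big||\omega_x(s)|^2-|\omega_x(s')|^2\big|\le\big(2|\omega_x(0)|+C_0|s|+C_0|s'|\big)\,C_0|s-s'|,$$

the function $E/C_0^2$ satisfies H1 for every radius that is at least $\gamma$.

Let $v$ attain the minimum in (5.7). Take $e=L(v-u)$ and the corresponding $y$. Then $\|(e,y)\|\le R'=C_2(\gamma+LR)$ for some $C_2\ge1$, and

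$$E(e,y)\le\|g(v)\|_*^2+\tfrac12\varepsilon^2L^2R^2.$$

Apply Theorem 5.3 to $E/C_0^2$ with radius $R'$ and tolerance $\varepsilon^2/(2C_0^2C_2^2)$. Its output $(e^+,y^+)$ satisfies

$$E(e^+,y^+)\le E(e,y)+\tfrac12\varepsilon^2(\gamma+LR)^2.$$

Setting $u^+=u+e^+/L$ gives (5.7). □

**COROLLARY 5.5.** *Assume* H2 *and* H3, *with $K$ and $L$ given. One can compute iterates $u_l$ converging to a root $u^*$ with*

$$\|g(u_l)\|_*\le2^{-l}\|g(u_0)\|_*,\qquad \|u_l-u^*\|\le\frac{3\kappa}L\,2^{-l}\|g(u_0)\|_* .$$

*Each iterate costs at most $\exp\big(C\kappa^{4d}\log(2\kappa)\big)\,n\log n$ operations.*

*Proof.* If $u_l$ is not a root, apply Theorem 5.4 at $u_l$ with $R=K\gamma$ and $\varepsilon=1/(2\kappa)$. By H3 the minimum in (5.7) is zero, so the right side equals $\gamma^2/4$. Hence $\|g(u_{l+1})\|_*\le\gamma/2$ and $\|u_{l+1}-u_l\|\le\sqrt2\,\kappa\gamma/L$. The iterates remain in $S_0$ and form a Cauchy sequence. Their limit is a root by continuity, and summing the steps gives the error bound. □

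### 5.3. Optimality in $n$.

The logarithm in Theorem 5.3 comes from the range of amplitudes. It cannot be removed.

**PROPOSITION 5.6.** *Let $q=1$, $R=1$, and $\varepsilon<1/(12d)$. Suppose a deterministic algorithm knows the $E_x$ only through evaluations and achieves* (5.6) *whenever* H1 *holds. Then it makes $\Omega(n\log n)$ evaluations in the worst case.*

*Proof.* Let $Z$ be the set of nodes whose coordinates are all odd multiples of $h$. It has $n'=2^{d(J-1)}$ elements. For $x\in Z$, let $\xi_x$ be the coordinate $h^{d/2}D_1w(x)$ of $w[x]$. For the integers $i\ge0$ with $16^i\le n'/4$, put

$$\lambda_i=4^{-i}/\sqrt{3d},\qquad T_i=(\lambda_i/2,\,3\lambda_i/2).$$

These intervals are disjoint. Their number $\nu$ is of order $\log n$, and we may assume $\nu\ge2$.

Run the algorithm with all $E_x=0$, and let $w$ be its output. Suppose it makes fewer than $\nu n'/8$ evaluations. Then there are two indices $i$ for which fewer than $n'/4$ nodes of $Z$ are evaluated with $\xi_x\in T_i$. For one of these two indices, at most $n'/2$ nodes satisfy $\xi_x(w[x])\in T_i$. For that index choose $16^i$ nodes of $Z$ that are of neither kind. At these nodes redefine

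$$E_x(s)=-\tfrac12\lambda_i\max\big(0,\ \tfrac12\lambda_i-|\xi_x(s)-\lambda_i|\big).$$

This function has Lipschitz constant $\lambda_i/2$ and vanishes for $|s|\le\lambda_i/2$. So H1 holds with $\beta_x=0$. The algorithm receives the same answers and returns the same $w$, for which $E(w)=0$.

Now let $v=-\lambda_ih^{1-d/2}$ at the chosen nodes and $v=0$ elsewhere. Then $\|v\|^2\le3d\,16^i\lambda_i^2=1$ and $E(v)=-16^i\lambda_i^2/4=-1/(12d)$. This contradicts (5.6). □

## 6. Implementation details.

The cost (5.3) is a sum of terms, each involving one leaf or one parent and child. It is therefore minimized by the recursion in Figure 2.

> **Eliminate**$(P)$
>
> 1. If $P$ is a leaf, set $\tilde F_P(s)=\sum_{x\in P}\big(E_x(s_x)+\theta|s_x|^2\big)$ for every entry $s$ and **return**.
> 2. Set $\tilde F_P=0$. For each child $Q$, do steps 3–5 with $\omega=6t(Q)^2/\theta$.
> 3. Call **Eliminate**$(Q)$.
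> 4. Let $f$ be the minimum of $\tilde F_Q(s')+2\omega|\Pi_Qs'|^2$ over all entries $s'$ of $Q$.
> 5. For each entry $s$ of $P$, add to $\tilde F_P(s)$ the smaller of
> $$f+2\omega|\Pi_Qs|^2\quad\text{and}\quad\min_{s'\text{ near }s}\big(\tilde F_Q(s')+\omega|\Pi_Q(s'-s)|^2\big),$$
> and record the minimizing $s'$.

FIG. 2. *The recursion for one shift.*

**PROPOSITION 6.1.** *A shift and selection minimizing $\Phi$, and the function $w$ of Lemma* 5.1, *can be computed in $\exp\big(C\theta^{-2d}\log(2/\theta)\big)\,n\log n$ operations.*

*Proof.* The second expression in (5.2) dominates the first, so including the near entries in step 4 does not change the outcome. Step 5 therefore adds $\min_{s'}\big(\tilde F_Q(s')+\omega M_Q(s,s')\big)$. By induction, $\min\tilde F_G=\min\Phi$ for the given shift.

Represent the states of a level-$j$ cell by coefficients of the at most $k$ level-$j$ hats whose footprints meet it. Their Gram matrix is computed directly at a leaf. At any other cell it is assembled from the Gram matrices of the children, using the interpolation from $V_j$ to $V_{j+1}$. Gram–Schmidt orthogonalization, with dependent vectors omitted, then gives the orthonormal bases, the restriction maps, and $\Pi_Q$. This takes $Ck^3$ operations per cell. Back substitution, followed by interpolation from coarse levels to fine ones, costs no more.

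Since $k\ge\theta^{-2}$, a table at height $t$ has at most

$$(2\sqrt k/\eta_t+1)^k\le(3kt^2)^k$$

entries for each of its $I+1\le C\log n$ radii. At most $2\log_2(1/\eta_t)+1$ radii are near a given one. The work for a cell of height $t$, including its contribution to its parent, is thus at most $(2kt)^{Ck}\log n$.

There are at most $2^{1-t}n$ cells of height $t$. Summing over heights and shifts gives

$$(m+1)\,n\log n\sum_{t\ge1}2^{1-t}(2kt)^{Ck}\le k^{C'k}\,n\log n,$$

where $C'$ depends only on $d,q,\rho$. Finally, $k\le C\theta^{-2d}$. □

We add four remarks on the algorithm.

1. The user does not choose which equations to eliminate. The same $m+1$ elimination trees serve for every problem with the given grid, stencil, and tolerance.
2. The tolerance is loosest at the leaves, where the cells are most numerous, and tightens toward the root. This keeps both the error and the work summable.
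3. The constant $K$ need not be known. Start with the guess $1/L$. Whenever a step fails to halve the residual, reject it and double the guess. Under H3 the guess never exceeds $\max(1/L,2K)$.
4. A Newton step can be tried first at each outer iteration and accepted if it halves the residual. The residual bound in Corollary 5.5 is unaffected. For smooth $g$ the method then becomes Newton's method sufficiently near a nonsingular root, as in [16].

## 7. Examples.

The following examples are analytic. We have made no numerical experiments.

### 7.1. Energies with several wells.

Let $W(x,\xi)=\operatorname{dist}^2(\xi,\mathcal A(x))$, where $\mathcal A(x)$ is a nonempty closed set of $q\times d$ matrices contained in a fixed ball. The set may change arbitrarily from element to element. Consider the minimization of $\int W(x,\nabla w)\,dx$ over multilinear finite elements with fixed affine boundary values, using the trapezoidal rule. Such energies model phase mixtures, and their minimizers may oscillate on the scale of the mesh.

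After the affine function is subtracted, a fixed multiple of the energy satisfies H1 with $\beta_x$ of order $h^{d/2}$. Since $W\ge\frac12|\xi|^2-\text{const}$, Poincaré's inequality puts all global minimizers in a ball of mesh-independent radius. Theorem 5.3 therefore finds the discrete global minimum, to any fixed additive accuracy, in $O(n\log n)$ operations.

### 7.2. A nonsmooth curved valley.

Consider the Dirichlet problem

$$-\nabla\cdot\big(\nabla u-H(x,\nabla v)\big)=f_1,\qquad -\Delta v=f_2, \tag{7.1}$$

where $H$ is $\Lambda$-Lipschitz in its second argument. Solving the first equation defines a valley $u=u(v)$, as in the introductory example of [16]. The valley need not be differentiable, and for large $\Lambda$ the system need not be monotone.

For the finite element discretization, estimating first $v$ and then $u$ shows that H3 holds with $K\le C(1+\Lambda)$. Now mix the unknowns and the equations by two fixed invertible matrices. The triangular structure is hidden, but H2 and H3 still hold with mesh-independent constants. Corollary 5.5 applies without knowledge of the matrices.

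Assumption H2 is global. It does not cover exponential nonlinearities, or the semiconductor equations treated in [16], unless they are truncated.

### 7.3. Dependence on the tolerance.

Take $d=q=2$ and $\rho=3$, and let $Z$ be as in Proposition 5.6. For $x\in Z$, define two spins by clipping the components of $D_1w(x)$ to $[-1,1]$. The spins $S_i$ occupy a grid with two layers. Put

$$E(w)=-h^2\sum J_{ij}S_iS_j,$$

where the sum is over neighboring spins and $J_{ij}\in\{-1,0,1\}$.

Then H1 holds with $\beta_x$ of order $h$. Every assignment of $\pm1$ to the spins is realized by a $w$ whose components are $\mp h$ on $Z$ and zero elsewhere. These functions have bounded norm, so an absolute constant serves as $R$.

Since $E$ is affine in each spin, any output can be rounded to spins $\pm1$ without raising the energy. The resulting energies are integer multiples of $h^2$. Thus (5.6) with $\varepsilon<h^2/R^2$ yields an exact ground state, and finding one is NP-hard [4]. Unless P = NP, no algorithm achieves (5.6) with bit complexity polynomial in both $n$ and $1/\varepsilon$.
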